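# Which reservoirs damp all echoes equally? Lyapunov multiplicities of tanh Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo State Networks, Lyapunov exponents, orthogonal weights, forward accessibility

This article determines the multiplicities of the Lyapunov exponents of input-driven tanh reservoirs. We assume that no neuron is constant or a copy of another up to sign, and that the rows of the joint reservoir and input weight matrix are linearly independent over the rationals. The input, which may be scalar, is an integrable stationary signal plus arbitrarily weak independent noise with a density. In a stationary ergodic run, every finite exponent of a strongly connected component of period $p$ then has multiplicity at most $p$. The multiplicity is exactly $p$ if the $p$-step time shift is ergodic. Hence all exponents can be finite and equal only if every component is a ring, and an orthogonal reservoir can damp all directions equally only if it is a signed permutation. The proof rests on the algebraic independence of the activations. This also gives a necessary and sufficient condition for forward accessibility of tanh networks without bias.

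## 1. Introduction

The reservoir of an Echo State Network (ESN) keeps traces of past inputs, and these traces fade. A random weight matrix makes some directions fade much faster than others. Strauß et al. (2012) set out to remove this imbalance by design. They built sparse orthogonal reservoirs, and simplified them to a ring and finally to a chain of neurons. Their analysis is mostly linear, and they left the corresponding nonlinear theory open. They also suggested that the linear algebraic properties of the weights matter more than the topology of the connections.

With tanh neurons, a perturbation of the state is propagated by a product of Jacobians. Its rates of decay are the Lyapunov exponents, which also govern gradients in backpropagation through time. The design goal thus becomes a precise question: for which weights do the exponents coincide? Results on generic weights cannot answer it, because designed reservoirs are far from generic. The usual theory of random matrix products does not apply directly either. The Jacobians are dependent and may be singular, and a scalar input supplies only one random number per step.

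We answer the question for networks without redundant neurons whose weight rows are rationally independent, driven by stationary inputs with a continuous noise component. The answer depends only on the graph. Within a strongly connected component, and under an ergodicity condition, *the multiplicity of every finite exponent is the greatest common divisor of the cycle lengths*. Eigenvalues and singular values play no part. For example, conjugating a ring of prime length by one Givens rotation can split a single exponent into $N$ different ones, although the two linear networks are equivalent. The theorem holds at every network size and does not assume contraction.

Section 2 fixes the setting. In section 3 we show that the activations are algebraically independent, so that algebraic questions about trajectories can be answered as if the state were chosen freely at every step. Section 4 contains the main theorem. Section 5 applies it to the reservoirs of Strauß et al. (2012).

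## 2. Echo State Networks

We consider $N$ neurons and $K\ge1$ inputs, without output feedback:

$$z(n)=Wx(n-1)+W^{in}u(n)+b,\qquad x(n)=\tanh z(n).\tag{1}$$

States lie in $[-1,1]^N$. With $D(n)=\operatorname{diag}(1-x_i(n)^2)$, the derivative of $x(n)$ with respect to $x(0)$ is

$$J(n)=D(n)W\cdots D(1)W.\tag{2}$$

The linear theory is based on the matrix $M=(W^{in}\,|\,WW^{in}\,|\cdots|\,W^{N-1}W^{in})$.

The graph of the reservoir has an edge $j\to i$ if $w_{ij}\ne0$. A *component* is a strongly connected component. It is *recurrent* if it contains a cycle, and then its *period* $p$ is the greatest common divisor of its cycle lengths. A recurrent component $I$ splits into $p$ *classes*, and each edge inside $I$ leads from one class to the next. It is a *ring* if it is a single cycle, which is equivalent to $p=|I|$. A self-loop is a ring of length one.

**Definition 1.** The network is *non-redundant* if there is an $n_0\geq1$ with the following property. For every initial state and all $n\ge n_0$, the activations $x_1(n),\dots,x_N(n)$, as functions of $u(1),\dots,u(n)$, are nonconstant and pairwise different up to sign. It is *admissible* if, in addition, the rows of $(W\,|\,W^{in})$ are linearly independent over $\mathbb Q$.

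In a non-redundant network every neuron can be reached from an input. The second condition holds whenever $(W\,|\,W^{in})$ has rank $N$, in particular for invertible $W$.

**Definition 2.** A *stationary run* is a stationary ergodic process $(s(n),\eta(n),x(n))_{n\in\mathbb Z}$ that satisfies (1) with $u(n)=s(n)+\eta(n)$ and $\mathbb E\|u(n)\|<\infty$. The noise $\eta(n+1)$ has a density on $\mathbb R^K$ and is independent of

$$\mathcal F_n=\sigma\big(s(m),\ m\in\mathbb Z;\ \ \eta(m),x(m),\ m\le n\big).$$

The signal $s$ may have arbitrary correlations, and $s=0$ gives i.i.d. inputs.

The network has the *Echo State property* on a compact input set $U$ if each left-infinite input sequence in $U$ is compatible with exactly one state sequence (Jaeger, 2001). The current activations are then functions $E_1,\dots,E_N$ of the past inputs, called *echo functions*. In this case a stationary ergodic signal and independent i.i.d. noise with a density, with inputs in $U$, determine a stationary run. If $s$ is constant or mixing, all powers of the time shift of this run are ergodic.

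The *Lyapunov exponents* of a run are the almost sure limits

$$\chi_j=\lim_{n\to\infty}\frac1n\log\sigma_j(J(n))\in[-\infty,\infty),$$

where $\sigma_1\ge\dots\ge\sigma_N$ are the singular values. The exponents of a component $I$ are defined in the same way from the $I\times I$ block of $J(n)$.

We need the functional form of Schanuel's conjecture.

**Theorem 3** (Ax, 1971). Let $f_1,\dots,f_q$ be germs of analytic functions of several variables, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ over $\mathbb C$ is at least $q$ plus the rank of the Jacobian matrix of $(f_1,\dots,f_q)$.

## 3. Independence of the activations

### 3.1. Linear and algebraic relations

Fix an initial state and a horizon $T$. We regard all activations as analytic functions of the $KT$ input variables.

**Theorem 4.**

(a) All linear relations among $1$, the $u_k(n)$ and the $x_i(n)$ are linear combinations of valid relations of the form $x_i(n)=\text{const}$ or $x_i(n)=\pm x_j(n)$.

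(b) If the network is admissible, the functions $x_i(n)$ with $1\le i\le N$ and $n_0<n\le T$ are algebraically independent.

*Proof.* Consider the rational span of all $z_i(n)$ and $u_k(n)$. Let $f_1,\dots,f_q$ be any basis of it modulo constants, and put $t_j=e^{2f_j}$.

Each $x_i(n)=(e^{2z_i(n)}-1)/(e^{2z_i(n)}+1)$ is algebraic over $\mathbb C(t)$. By (1), each $f_j$ is a linear combination of $1$, inputs and activations, so it is algebraic over $\mathbb C(u,t)$. The Jacobian of $f$ has rank $KT$, since the inputs lie in the span. By Theorem 3, $\mathbb C(u,t)$ has transcendence degree at least $KT+q$. Hence

$$\text{the }u_k(n)\text{ and the }t_j\text{ are algebraically independent.}\tag{3}$$

(a) Scale the basis so that each $z_i(n)$ is an integer combination of the $f_j$ plus a constant. Then $x_i(n)$ is a rational function of $t$. By (3), a linear relation stays true when $u$ and $f$ are treated as independent real variables. So the inputs have zero coefficients. What remains is a relation among $1$ and functions $\tanh\ell(f)$ with affine $\ell$.

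Collect the constant terms, and collect the terms whose $\ell$ agree up to sign. On a generic line, and after changes of sign, the remaining terms are $\tanh(a\tau+c)$ with $a>0$ and distinct pairs $(a,c)$. Suppose some coefficient is nonzero, and take such a term with the largest $a$. Its pole $\tau=(-c+\mathrm i\pi/2)/a$ is not a pole of any other term with nonzero coefficient, which is impossible. Thus all relations come from constant activations and from identities $x_i(n)=\pm x_j(m)$.

Suppose that such an identity holds between nonconstant activations with $m<n$, and take $m$ minimal. Then $z_i(n)\mp z_j(m)=0$ is a linear relation among $1$, $u(n)$, $u(m)$, $x(n-1)$ and $x(m-1)$. The inputs have zero coefficients. By minimality, no nonconstant activation at time $m-1$ is linked to one at time $n-1$. The terms of time $m-1$ therefore add up to a constant. So $z_j(m)$ is constant, a contradiction.

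(b) By (a), the constant $1$, the inputs and the $x_i(n)$ with $n\ge n_0$ are linearly independent. Hence a rational combination $\sum_{n>n_0}c(n)^Tz(n)$ is constant only if $c(n)^T(W\,|\,W^{in})=0$ for all $n$. Admissibility then gives $c=0$. So the $z_i(n)$ with $n>n_0$ can be included in the basis $f$. By (3) their exponentials $e^{2z_i(n)}$ are algebraically independent, and so are the $x_i(n)$. $\square$

**Corollary 5.** In a stationary run of an admissible network, $\Psi(x(1),\dots,x(T))\neq0$ almost surely for every nonzero polynomial $\Psi$. In particular, the $T\times N$ matrix of collected states has rank $\min(T,N)$ almost surely.

*Proof.* Given $\mathcal F_{-n_0}$, the inputs $u(1-n_0),\dots,u(T)$ have a joint density. By Theorem 4(b), $\Psi(x(1),\dots,x(T))$ is a nonzero analytic function of them. Its zero set is a null set. $\square$

### 3.2. Redundant neurons

Non-redundancy is easy to verify, and under the Echo State property it is only a normalization. A *synchrony subspace* is a subspace of $\mathbb R^N$ defined by equations of the form $x_i=0$ or $x_i=\pm x_j$. We consider the following condition.

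**(S)** No proper $W$-invariant synchrony subspace contains all columns of $W^{in}$.

Such a subspace would contain the columns of $M$. So (S) holds if the rows of $M$ are nonzero and pairwise different up to sign. This is much weaker than $\operatorname{rank}M=N$.

**Lemma 6.**

(a) Condition (S) implies non-redundancy with $n_0=N$, for every bias.

(b) Assume the Echo State property on a compact set with nonempty interior. Removing the neurons with constant echo functions, and merging those whose echo functions agree up to sign, gives a non-redundant network of the form (1). It has the same echo functions on the retained neurons. If $W$ is invertible, so is the new weight matrix.

*Proof.* (a) Let $\Delta_n$ be the span of the differences of values of $x(n)$. By Theorem 4(a), it is the synchrony subspace defined by the constant neurons and the sign relations at time $n$. The differences of values of $z(n)$ obey the same equations. Hence $\Delta_n\supseteq W\Delta_{n-1}+\operatorname{im}W^{in}$.

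Put $\Delta'_0=0$, and let $\Delta_n'$ be the smallest synchrony subspace containing $W\Delta'_{n-1}+\operatorname{im}W^{in}$. This sequence increases and is constant from $n=N$ on. By (S), its limit is $\mathbb R^N$. Since $\Delta_n\supseteq\Delta_n'$, the claim follows.

(b) Feed the last $n$ terms of a left-infinite input into the network. The resulting state converges to the echo state, uniformly in the initial state. Otherwise compactness would produce a second compatible state sequence.

Finitely many input sequences witness that the retained echo functions are nonconstant and different up to sign. Hence the same is true of the retained $x_i(n)$, for all large $n$ and every initial state.

Let $\Delta$ be the affine subspace defined by the constant values and sign relations of the echo functions. Start the network in an echo state. By Theorem 4(a), for large $n$ the pairs $(x(n),u(n+1))$ affinely span $\Delta\times\mathbb R^K$. The condition $x(n+1)\in\Delta$ is affine in this pair, because it can be written in terms of $z(n+1)$. So the update maps $\Delta$ into itself. Its restriction to $\Delta$ is the required network. The new weight matrix represents $W$ on the direction space of $\Delta$. $\square$

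### 3.3. Forward accessibility

A network is *forward accessible* if the set of states reachable from any initial state has an interior point. For a linear reservoir this means $\operatorname{rank}M=N$.

**Theorem 7.** If (S) holds and $\operatorname{rank}(W\,|\,W^{in})=N$, the network is forward accessible within $2N$ steps. For $b=0$, these two conditions are also necessary for forward accessibility.

*Proof.* The network is admissible with $n_0=N$. The minors of the derivative of $x(2N)$ with respect to the last $N$ inputs are polynomials in $D(N+1),\dots,D(2N)$. By Theorem 4(b), it suffices to find one diagonal matrix $D$ for which the linear pair $(DW,DW^{in})$ is controllable.

Suppose $D=\operatorname{diag}(d_i)$ is invertible and the pair is not controllable. The Hautus test gives a complex row vector $q\ne0$ and a number $\mu$ with

$$qW^{in}=0,\qquad qW=\mu\,qD^{-1}.$$

The rank condition excludes $\mu=0$. Let $H$ be the support of $q$. Then $(qW)_j=0$ for $j\notin H$. Some neuron of $H$ receives a connection from an input or from outside $H$. Hence $q$ lies in a proper subspace of $\mathbb C^H$ that depends only on $H$.

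For $i\in H$ we have $d_i=\mu q_i/(qW)_i$, and this expression is invariant under scaling of $q$. So $(d_i)_{i\in H}$ lies in the image of a rational map in at most $|H|-1$ variables. There are finitely many sets $H$, and a generic $D$ avoids all these images.

Conversely, if the rank is below $N$, then $z(n)$ stays in a hyperplane. If $b=0$ and (S) fails, the trajectory from $0$ stays in a proper synchrony subspace. $\square$

### 3.4. Related publications

Orthogonal reservoirs, rings and chains were studied by White et al. (2004), Rodan and Tiňo (2011) and Strauß et al. (2012). Pennington et al. (2017) analyzed Jacobian spectra of wide feedforward networks with independent random layers. For Lyapunov spectra of recurrent networks, see Vogt et al. (2020), Engelken et al. (2023) and Clark (2026). Engelken (2023) observed exponential growth of the condition number of $J(n)$ numerically, and reduced it by training. We know of no earlier theorem that determines the multiplicities for given weights and a scalar input.

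For independent invertible matrices, simplicity of the spectrum is classical (Furstenberg, 1963; Gol'dsheid and Margulis, 1989). Markov dependence was treated by Virtser (1979), Ledrappier (1986) and Goldsheid (2020). We use the unitary representation argument from this literature. Atnip et al. (2023) and Bednarski et al. (2025) obtain gaps when non-degenerate noise perturbs the matrices themselves. The idea of checking a submersion property for the state together with its Jacobian appears in Blumenthal et al. (2023). Our main task is to prove such a property for all admissible networks.

Linear independence of tanh neurons goes back to Sussmann (1992) and Fefferman (1994). Theorem 4(a) is essentially a case of the results of Vlačić and Bölcskei (2021), with a different proof. Statement (3) is in the spirit of the structure theorem of Risch (1979). Albertini and Dai Pra (1995) characterized forward accessibility under non-degeneracy assumptions on the weights; for tanh networks without bias, Theorem 7 needs none. Its dimension count is of a kind used in structural controllability (Corfmat and Morse, 1976). Synchrony subspaces come from the theory of coupled cells (Stewart et al., 2003).

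## 4. Damping of echoes

The proofs of the theorem and the lemmas of this section are in the appendix.

**Theorem 8** (Multiplicity equals period). Consider a stationary run of an admissible network. Its Lyapunov spectrum is the union of the spectra of its components, and each non-recurrent component contributes $-\infty$. Let $I$ be a recurrent component of period $p$.

(a) Every finite exponent in the spectrum of $I$ has multiplicity at most $p$. If the $p$-th power of the time shift is ergodic, the multiplicity is exactly $p$.

(b) If the $I\times I$ block of $W$ is invertible, all exponents of $I$ are finite.

(c) If the inputs and the noise density are bounded, $I$ has exactly $pr$ finite exponents, counted with multiplicity. Here $r\ge1$ is the rank defined below.

**Corollary 9.** Consider a stationary run of an admissible network.

(a) If the graph is strongly connected with period $1$ and $W$ is invertible, then $\chi_1>\chi_2>\dots>\chi_N$.

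(b) If all exponents are finite and equal, every component is a ring.

(c) If $W=\lambda Q$ with $\lambda\neq0$ and $Q$ orthogonal but not a signed permutation, the condition number of $J(n)$ grows exponentially, almost surely.

(d) If the inputs and the noise density are bounded, all exponents equal $-\infty$ exactly when the graph has no cycle.

*Proof.* Part (a) is immediate. In (b), Theorem 8 gives $|I|\le p$ for each component, so each component is a ring. For (c), all exponents are finite, and a block triangular orthogonal matrix is block diagonal. So if all components were rings, $Q$ would be a signed permutation. By (b), $\chi_1>\chi_N$. Part (d) follows from Theorem 8(c). $\square$

We now describe the two main steps. Fix a class $C$ of $I$. A *word* $w=(D_1,\dots,D_T)$ is a sequence of arbitrary real diagonal $N\times N$ matrices, with $T$ a positive multiple of $p$. Let $A(w)$ be the $C\times C$ block of $D_TW\cdots D_1W$.

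A walk from $C$ to $C$ stays in $I$ and is in $C$ after every $p$ steps. Hence $A(w'w)=A(w')A(w)$, where $w'w$ is the word in which $w$ comes first.

A *position* $(n,i)$ refers to the entry $d_{n,i}$ of $D_n$, and $\partial_{n,i}$ denotes the derivative with respect to this entry. The matrix $A(w)$ is linear in each $D_n$, and $\partial_{n,i}A(w)$ has rank at most one.

The maximal rank of $A(w)$ over words of length $T$ is nonincreasing in $T$. Let $r$ be its limit. It is the same for all classes, since a long product for one class contains a long product for the next.

Fix a multiple $L\ge N$ of $p$ at which the limit is reached, so large that any two neurons of $C$ are joined by a walk of length $L$. Choosing the $D_n$ as coordinate projections along such walks yields nonzero multiples of all matrix units. So $r\ge1$, and the $A(w)$ of length $L$ span all $C\times C$ matrices.

The first step is algebraic.

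**Lemma 10.** For every $G\ge1$ there are a word $w$ of length $T\ge2L$ and $G$ groups of $r^2$ positions each, with the following properties. All these positions are later than time $L$, and any two of them are more than $N$ steps apart. Within each group, the matrices $\partial_{n,i}A(w)$ are linearly independent.

The second step shows that the inputs can move the Jacobian in these $r^2$ directions while the states at both ends of a time window stay fixed.

**Lemma 11.** There is a multiple $T\geq 2L$ of $p$ such that the following holds in every stationary run. Put $A=A(D(1),\dots,D(T))$, and let $R$ be the list of the first $L$ and the last $L$ of the states $x(1),\dots,x(T)$. Almost surely $A$ has rank $r$, and $R$ determines its kernel and image. Given $\mathcal F_0$ and $R$, the law of $A$ is absolutely continuous on the $r^2$-dimensional space

$$\mathcal T=\{X:\ \ker X\supseteq\ker A,\ \operatorname{im}X\subseteq\operatorname{im}A\}.$$

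Once the states between consecutive windows are fixed, the windows become independent. Lemma 11 then leaves too much randomness for two finite exponents of one class to coincide.

**Remark 12.** Non-redundancy cannot be dropped. Let $Q$ be any orthogonal matrix fixing $\mathbf 1=(1,\dots,1)^T$, and take $W=\lambda Q$ with $0<\lambda<1$, $W^{in}=\mathbf 1$ and $b=0$. In the stationary run all neurons agree. Then $D(n)$ is scalar, and all exponents coincide. The reduction of Lemma 6(b) turns this network into a ring of length one.

## 5. Examples

We apply the results to the reservoir types of Strauß et al. (2012). The input is scalar, i.i.d. and uniform on an interval, and we assume the Echo State property. All powers of the shift are then ergodic.

### 5.1. RingOfNeurons and ChainOfNeurons

Let $Pe_j=e_{j+1}$, with indices modulo $N$. For $W=\lambda P$ with $0<\lambda<1$ and $W^{in}=e_1$, both $W$ and $M$ are invertible. The period is $N$, so there is a single exponent. Taking determinants in (2) gives its value:

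$$\chi=\log\lambda+\frac1N\sum_{i=1}^N\mathbb E\log\big(1-x_i(0)^2\big).$$

For the chain, $J(N)=0$. By Corollary 9(b) and (d), a single exponent is possible for an admissible network only if all its components are rings or its graph is acyclic. These are the two kinds of architecture at which Strauß et al. arrived.

### 5.2. CyclicSORMs

A CyclicSORM has $W=\lambda VPV^T$ and $W^{in}=Ve_1$, with $V$ orthogonal. Again $W$ and $M$ are invertible. In the linear case the network is the ring in rotated coordinates.

Let $V$ be a single Givens rotation in the plane $(h,k)$, where $2\le k-h\le N-2$ and the angle is not a multiple of $\pi/2$. The graph consists of the ring and the four further edges

$$h-1\to k,\qquad k-1\to h,\qquad h\to k+1,\qquad k\to h+1.$$

It has cycles of lengths $N$ and $k-h$. Every edge raises the index by one modulo $\gcd(N,k-h)$. Hence every exponent has multiplicity exactly

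$$p=\gcd(N,k-h).$$

For prime $N\ge5$ there are $N$ different exponents. Yet the eigenvalues of $W$ and the singular values of $W$ and $M$ are those of the ring. The choice $k-h=p$ realizes any divisor $p$ of $N$ with $2\le p\le N/2$ as the multiplicity.

### 5.3. Random reservoirs

Fix a pattern of connections in which every neuron is reachable from the input. Draw the nonzero weights from a joint density.

A shortest path to neuron $i$ contributes a monomial to row $i$ of $M$. This monomial occurs in no other row, because the edges of a walk determine its endpoint. So the rows of $M$ are almost surely nonzero and different up to sign. Each of the countably many rational relations among the rows of $(W\,|\,W^{in})$ has probability zero. Rescaling $W$ changes neither property.

The network is therefore almost surely admissible, even if the pattern forces $W$ to be singular. Every recurrent component of period one has a finite top exponent, and all its finite exponents are simple.

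## 6. Conclusions and outlook

For admissible tanh networks in stationary runs we have shown the following:

- The activations satisfy no algebraic relation, even across different times.
- The period of a component bounds the multiplicity of its finite exponents, and equals it under an ergodicity condition.
- Orthogonal weights can give equal damping only if they form a signed permutation, up to scale.

So for equal damping in nonlinear reservoirs, the topology is decisive. This also concerns training. In a strongly connected admissible network with $\chi_1>-\infty$ and $p<N$, the ratio $\sigma_{p+1}(J(n))/\sigma_1(J(n))$ tends to zero exponentially. Error signals sent far back in time concentrate on at most $p$ directions.

Several questions remain open.

**Size of the gaps.** We prove that gaps are positive, but give no numerical lower bound. Such a bound would tell at which delays the splitting matters in practice.

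**Discrete inputs.** The proof needs a noise density. Inputs from a finite alphabet, and noise-free deterministic signals, are not covered.

**Other networks.** We do not treat leaky or gated neurons. Nor do we know whether Theorem 8 survives rational relations among the weight rows.

## A. Appendix

We use the theorems of Kingman and Oseledets in the following form (see Ruelle, 1979). Let $A_1,A_2,\dots$ be a stationary sequence of uniformly bounded square matrices, possibly singular.

- The exponents of $A_n\cdots A_1$ exist almost surely and are shift invariant.
- The sum of the first $j$ exponents is $\inf_n\frac1n\mathbb E[\log\|\wedge^j(A_n\cdots A_1)\|\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field.
- The vectors with growth rate at most $\gamma$ form a subspace that depends measurably on the sequence. Its dimension is the number of exponents at most $\gamma$. The same holds with strict inequalities.

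The next two lemmas are standard (compare Furstenberg and Kifer, 1983, and Furstenberg, 1963). We include the short proofs.

**Lemma 13.** If the $A_n$ are block triangular, their spectrum is the union of the spectra of the diagonal blocks.

*Proof.* We may assume ergodicity and two blocks. Conjugation by a constant matrix $\operatorname{diag}(I,tI)$ preserves the exponents and makes the off-diagonal block arbitrarily small. By the infimum formula and Fatou's lemma, each partial sum of exponents is at most that of the block diagonal sequence. Conversely, $\wedge^j(A_n\cdots A_1)$ is block triangular, and its block diagonal part is the corresponding product for the block diagonal sequence. This gives the opposite inequality. $\square$

For $g\in GL_d(\mathbb R)$ put $\hat g=g/|\det g|^{1/d}$. The formula $(\pi(g)f)(v)=f(\hat g^{-1}v)$ defines a unitary representation on $L^2(\mathbb R^d)$. For a probability measure $\nu$ on $GL_d(\mathbb R)$, let $\kappa(\nu)=\|\int\pi(g)\,d\nu(g)\|$.

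**Lemma 14.** If $d\ge2$ and $\nu$ is absolutely continuous, then $\kappa(\nu)<1$.

*Proof.* Otherwise there are unit vectors $f_j$ with

$$\iint\|\pi(g)f_j-\pi(h)f_j\|^2\,d\nu(g)\,d\nu(h)=2-2\Big\|\int\pi(g)f_j\,d\nu(g)\Big\|^2\to0.$$

Pass to a subsequence along which the integrand tends to zero almost everywhere, and the images of $|f_j|^2dv$ on projective space converge to a probability measure $\mu$. Then $g_*\mu=h_*\mu$ for almost all pairs $(g,h)$. So the stabilizer of $\mu$ has positive Haar measure. It is therefore open and contains $SL_d(\mathbb R)$. But the only rotation invariant probability on projective space is not invariant under $\operatorname{diag}(2,\frac12,1,\dots,1)$. $\square$

*Proof of Lemma 10.* Choose a generic pair of words $e,w_0$ of length $L$. Then $A(e)$, $A(w_0)$, $A(ew_0)$ and $A(w_0e)$ all have rank $r$. By the Frobenius rank inequality, so has $A(ew_0e)$.

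Factor $A(e)=XY$, where $X$ has $r$ columns and $Y$ has $r$ rows. Put $B(w)=YA(w)X$. Then

$$B(w'ew)=B(w')B(w).\tag{4}$$

Call $w$ *regular* if $B(w)$ is invertible. The word $w_0$ is regular. The $B(w)$ of length $L$ span all $r\times r$ matrices. Since $B$ is polynomial, so do those with $w$ in any neighborhood of $w_0$.

Let $\mathfrak h$ be the span of the matrices $B(w)^{-1}\partial_{n,i}B(w)$, over all regular words and all positions. We show in four steps that $\mathfrak h$ contains every $r\times r$ matrix.

*It is a Lie algebra.* Differentiate (4) at a position in $w'$. This shows $g^{-1}\mathfrak hg=\mathfrak h$ for $g=B(w)$ with $w$ regular. Now differentiate $g^{-1}hg$ with respect to an entry of $w$. We obtain $[g^{-1}hg,\,g^{-1}\partial g]\in\mathfrak h$, so $\mathfrak h$ is closed under brackets.

*It is irreducible.* Let $U$ be an $\mathfrak h$-invariant subspace. Along a short segment $w_t$ starting at $w_0$, the matrix $g_t=B(w_0)^{-1}B(w_t)$ solves $\dot g_t=g_th_t$ with $h_t\in\mathfrak h$ and $g_0=I$. So $g_t$ preserves $U$. These matrices span all matrices, so $U$ is $0$ or $\mathbb R^r$.

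*It contains a rank-one projection.* Linearity in $D_1$ gives $I=\sum_i d_{1,i}B^{-1}\partial_{1,i}B$. All terms have rank at most one, and one of them has nonzero trace. After a change of basis, $\mathfrak h$ thus contains the matrix unit $E_{11}$.

*It is the full algebra.* Split $\mathfrak h$ into the eigenspaces of $[E_{11},\cdot\,]$. They consist of block diagonal matrices, of matrices $ve_1^T$ with $v\in U_-$, and of matrices $e_1v^T$ with $v\in U_+$, for some subspaces $U_\pm\subseteq e_1^\perp$. Taking brackets shows that the block diagonal elements preserve $U_-$. Hence $\mathbb Re_1\oplus U_-$ is $\mathfrak h$-invariant, and $U_-=e_1^\perp$. Transposition gives $U_+=e_1^\perp$. So $\mathfrak h$ contains all $E_{i1}$ and $E_{1j}$, and these generate all matrices.

Now choose regular words $w_1,\dots,w_{r^2}$, with one marked position in each, and put $v=w_{r^2}e\cdots ew_2ew_1$. At the mark in $w_k$ we have

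$$B(v)^{-1}\partial B(v)=g^{-1}\big(B(w_k)^{-1}\partial B(w_k)\big)g,\qquad g=B(w_{k-1})\cdots B(w_1).$$

Since $\mathfrak h$ is the full algebra, the words and marks can be chosen one after another so that these $r^2$ matrices are linearly independent.

Finally take $w=eve\cdots eve$ with $G$ copies of $v$. Then $A(w)=XB(v)^GY$, and the marks in each copy form one group. The copies of $e$ provide the required distances. $\square$

*Proof of Lemma 11.* Apply Lemma 10 with $G=2LN+1$, and let $T$ be the length of the word. Fix $x(0)$ and differentiate with respect to $u(1),\dots,u(T)$. We have $\mathrm dx(0)=0$ and

$$\mathrm dz(n)=W\,\mathrm dx(n-1)+W^{in}\mathrm du(n),\qquad \mathrm dx(n)=D(n)\,\mathrm dz(n),$$

$$\mathrm dA=\sum_{n,i}\varepsilon_{n,i}\,(\partial_{n,i}A)\,\mathrm dz_i(n),$$

where

$$d_{n,i}=1-x_i(n)^2,\qquad \varepsilon_{n,i}=-2x_i(n)\,d_{n,i}.\tag{5}$$

The forms $\mathrm dz_i(n)$ and the matrix $\mathrm dR$ are polynomial in the variables $d_{n,i}$ alone. Let $k\le2LN$ be the generic rank of $\mathrm dR$. We claim that the stacked matrix $(\mathrm dR,\mathrm dA)$ has generic rank at least $k+r^2$, as a polynomial matrix in the $x_i(n)$.

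First regard $d$ and $\varepsilon$ as independent variables. Each $\varepsilon_{n,i}$ multiplies a matrix of rank at most one. So every minor has the form

$$\sum_\Sigma P_\Sigma(d)\prod_{(n,i)\in\Sigma}\varepsilon_{n,i},$$

where $\Sigma$ runs over sets of positions. After the substitution (5), different $\Sigma$ give terms with different parities in the $x_i(n)$. A nonzero minor therefore stays nonzero. It suffices to prove the claim for one freely chosen pair $(d,\varepsilon)$.

For generic $d$, three properties hold simultaneously:

1. The rank of $\mathrm dR$ is $k$.
2. In each group, the matrices $\partial_{n,i}A$ are linearly independent.
3. The $Gr^2$ forms $\mathrm dz_i(n)$ at the marked positions are linearly independent.

The second property is Lemma 10. For the third, note that neuron $i$ is reached from an input by a path through at most $N$ neurons. Taking coordinate projections along this path shows that $\mathrm dz_i(n)$ generically involves one of $\mathrm du(n-N+1),\dots,\mathrm du(n)$. It involves no later input. The marks are more than $N$ steps apart, so the forms are in echelon form.

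The forms of the $G$ groups thus span $G$ independent subspaces. Since $k<G$, one of these meets the row space of $\mathrm dR$ only in $0$. Put $\varepsilon=1$ on this group and $\varepsilon=0$ elsewhere. By property 2, the rows of $\mathrm dA$ span exactly this subspace. The rank is $k+r^2$, which proves the claim.

Let $\Psi$ be the product of three nonzero minors: one of order $k$ of $\mathrm dR$, one of order $k+r^2$ of $(\mathrm dR,\mathrm dA)$, and one of order $r$ of $A$. By Corollary 5, $\Psi\ne0$ almost surely.

On the open set of inputs where $\Psi\neq0$, the matrix $A$ has rank $r$. Its first and last factors of length $L$ have rank at most $r$. So they determine its kernel and its image, and on each fiber of $R$ the matrix $A$ stays in one space $\mathcal T$. The map $R$ has constant rank $k$, and $\mathrm dA(\ker\mathrm dR)$ has dimension at least $r^2$. Hence $A$ restricts to a submersion from each fiber into $\mathcal T$.

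By the constant rank theorem, countably many charts $(y,t)$ cover this open set, in each of which $R$ is an injective function of $y$. Given $\mathcal F_0$, the inputs have a density. Given also $y$ and the first chart containing the inputs, $t$ has a density, and therefore so has $A$ on $\mathcal T$. The law of $A$ given $\mathcal F_0$ and $R$ is a mixture of these laws. $\square$

*Proof of Theorem 8.* Ordering the components makes all $D(n)W$ block triangular. So the first statement follows from Lemma 13.

Fix a class $C$, take $T$ from Lemma 11, and put

$$A_k=A\big(D((k-1)T+1),\dots,D(kT)\big),\qquad k\in\mathbb Z.$$

Steps 1 to 3 show that the finite exponents of this stationary sequence are almost surely simple.

*Step 1: isolating a multiple exponent.* The backward products $A_{k-n+1}^T\cdots A_k^T$ have the same exponents as the forward products, by the infimum formula. In particular, the exponents are $\mathcal F_{kT}$-measurable for every $k$.

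Suppose that, with positive probability, some finite exponent $\gamma$ has multiplicity $d\ge2$ and is preceded by exactly $a$ larger exponents, for fixed $a$ and $d$. Condition on this event. It is invariant and belongs to every $\mathcal F_{kT}$ up to null sets. So stationarity under the $T$-step shift, the independence of future noise and Lemma 11 are all preserved.

Let $U_k\supset U_k'$ be the spaces of vectors whose growth rates under the backward products from $k$ are at most $\gamma$ and less than $\gamma$, respectively. They are $\mathcal F_{kT}$-measurable, and they are the preimages of $U_{k-1}$ and $U'_{k-1}$ under $A_k^T$. Their orthogonal complements $E'_k=U_k^\perp$ and $E_k=(U_k')^\perp$ have dimensions $a$ and $a+d$, and

$$A_kE'_{k-1}=E'_k,\qquad A_kE_{k-1}=E_k.$$

In particular, $A_k$ is injective on $E_{k-1}$.

Write $F_k=(E_k',E_k)$. Choose an orthonormal basis of $E_k\cap(E_k')^\perp$ as a Borel function of $F_k$. Let $g_k\in GL_d(\mathbb R)$ be the matrix of the induced map $E_{k-1}/E'_{k-1}\to E_k/E_k'$.

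Its transpose is the map induced by $A_k^T$ from $U_k/U_k'$ to $U_{k-1}/U'_{k-1}$. By Lemma 13, applied to the restriction to the $U_k$, all exponents of this quotient equal $\gamma$. Hence the products $\Gamma_n=g_n\cdots g_1$ satisfy

$$\frac1n\log\sigma_d(\hat\Gamma_n)\to0\quad\text{almost surely}.\tag{6}$$

*Step 2: conditional laws.* Put $Z_k=(x(kT),F_k)$. Both $Z_k$ and $g_k$ are functions of $Z_{k-1}$, the signal $s$ and the noise in the $k$-th window. That noise is independent of $\mathcal F_{(k-1)T}$. Therefore, given $\mathcal G_n=\sigma(s,Z_0,\dots,Z_n)$, the matrices $g_1,\dots,g_n$ are independent, with laws

$$\nu_k=\operatorname{law}(g_k\mid s,Z_{k-1},Z_k).$$

These random measures form a stationary sequence.

We show that $\nu_1$ is absolutely continuous. Condition on $\mathcal F_0$ and $R$. Since $E_0\cap\ker A_1=0$, restriction to $E_0$ maps $\mathcal T$ linearly onto $\operatorname{Hom}(E_0,\operatorname{im}A_1)$. By Lemma 11, $A_1|_{E_0}$ has a density on this space.

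Use locally smooth bases adapted to the image flag. An injective map on $E_0$ then has as coordinates its image flag $F_1$ and a block triangular matrix, one diagonal block of which is $g_1$. So $g_1$ still has a density after conditioning on $F_1$. Passing to the Borel bases multiplies $g_1$ by an invertible function of $F_1$, which preserves this property.

Finally, $(s,Z_0,Z_1)$ is determined by $\mathcal F_0$, $R$ and $F_1$. So $\nu_1$ is a mixture of absolutely continuous laws. By Lemma 14, $\kappa(\nu_k)<1$ almost surely.

*Step 3: the contradiction.* Let $f$ be the normalized indicator function of the unit ball in $\mathbb R^d$. Both this ball and its image under $\hat g$ contain the ball of radius $\sigma_d(\hat g)\le1$. Hence $\langle\pi(g)f,f\rangle\ge\sigma_d(\hat g)^d$. In particular $\kappa(\nu_k)>0$. Conditional independence gives

$$\mathbb E\big[\sigma_d(\hat\Gamma_n)^d\mid\mathcal G_n\big]\le\prod_{k=1}^n\kappa(\nu_k).$$

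By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sigma_d(\hat\Gamma_n)^d\le n^2\prod_{k=1}^n\kappa(\nu_k)$$

for all large $n$. By the ergodic theorem, $\frac1n\sum_{k\le n}\log\kappa(\nu_k)$ has a strictly negative limit, possibly $-\infty$. This contradicts (6).

*Step 4: part (a).* The $I\times I$ block of $J(np)$ is block diagonal, with one block for each of the $p$ classes. Each class has simple finite exponents, so every multiplicity is at most $p$.

If the $p$-th power of the shift is ergodic, the spectrum of each class is deterministic. The product for one class over times $1,\dots,np$ contains the product for the next class over times $2,\dots,(n-1)p+1$, between two bounded factors. So the $j$-th exponent of a class is at most the $j$-th exponent of the next class, where missing exponents count as $-\infty$. Going once around the classes shows that all of them have the same finite exponents. Each of these has multiplicity exactly $p$.

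*Step 5: part (b).* We have $0\ge\log(1-\tanh^2z)\ge-2|z|$, and $z(n)$ is integrable. So the logarithm of the absolute determinant of the $I\times I$ block of $D(n)W$ is integrable. The sum of the exponents of $I$ is therefore finite.

*Step 6: part (c).* Each $A_k$ has rank at most $r$, so a class has at most $r$ finite exponents. The matrices $\wedge^rA_k$ have rank at most one, and their norms are at most some $c\ge1$. Writing them as outer products gives, for $n\geq2$,

$$\|\wedge^r(A_n\cdots A_1)\|\ge c^{-n}\prod_{k=1}^{n-1}\|\wedge^r(A_{k+1}A_k)\|.$$

By the ergodic theorem, it remains to show that $\log\|\wedge^r(A_2A_1)\|$ is integrable.

Let $\phi(\xi,u)$ be the sum of the squared $r\times r$ minors of $A_2A_1$, as a function of $\xi=x(-n_0)$ and the inputs $u=(u(1-n_0),\dots,u(2T))$. It is analytic. By Theorem 4(b), $\phi(\xi,\cdot)$ is not identically zero for any $\xi\in[-1,1]^N$.

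Near any point, after a linear change of the input variables, the Weierstrass preparation theorem writes $\phi$ as a nonvanishing function times a monic polynomial in one input variable. The integral of the negative part of $\log|t-\alpha|$ over $t\in\mathbb R$ is bounded uniformly in $\alpha\in\mathbb C$. By compactness, the integral of $|\log\phi(\xi,\cdot)|$ over any fixed box is bounded uniformly in $\xi$.

Given $\mathcal F_{-n_0}$, the inputs lie in a fixed box and have a uniformly bounded density. So $\log\phi$ is integrable, and each of the $p$ classes has exactly $r$ finite exponents. $\square$
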